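# When Does a Self-Generated Penalty Make Reinforcement Learning Safe?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-only safe reinforcement learning lets an agent choose its own penalty for unsafe states: the difference between the highest and lowest values it has estimated so far. We determine exactly which step sizes make this work for Q-learning. Consider finite episodic environments in which some risk is unavoidable, no state is doomed, and some reward is positive. Let the penalty be $w$ times the value range, and let $\alpha_t$ be any non-increasing step sizes. The greedy policy is safest, and best among the safest, with probability tending to one in all such environments if and only if

$$w=1,\qquad \limsup_{t\to\infty}\alpha_t\log t=\infty,\qquad \alpha_t\log t=o(\log\log t).$$

Thus the unmodified ROSARL rule can be made correct, but every constant or Robbins–Monro schedule fails, as does every rescaling of the penalty. The reason is a growth law: the penalty is driven by rare runs of failures, and its logarithm has order $\max_{k\le t}\alpha_k\log k$. We also show that a penalty has reached the safety threshold exactly when raising it increases no advantage. This gives an agent with one scalar reward whose penalty stays bounded, whose policy is eventually safe and optimal almost surely, and which identifies the threshold.

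## 1 Introduction

An agent that acts in the physical world must avoid catastrophic states while it solves its task. The simplest way to ask for this in reinforcement learning (RL) is to penalise those states. A sufficiently large finite penalty makes optimal policies minimise the probability of failure [Kolobov et al., 2012]. How large it must be depends on dynamics that the designer usually does not know.

Nangue Tasse et al. [2023] proposed that the agent set the penalty itself. Their ROSARL algorithm records the largest and smallest rewards and value estimates seen so far, and charges their difference at unsafe states. The rule has no parameters, performs well in their experiments, and is the central proposal of their later paper [Nangue Tasse et al., 2026].

Their analytical penalty, however, divides the value range by the controllability of the environment, which can be arbitrarily small. The algorithm omits this factor. The authors argue informally that accidental failures lower the value estimates, which raises the penalty, which lowers the estimates again.

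We ask whether this feedback really produces a safe penalty. Standard convergence theory does not settle the question, because the reward depends on the all-time extremes of the iterates. We make the following contributions: (i) **Growth of the penalty:** we determine the order of its logarithm for every non-increasing step-size schedule; (ii) **Classification:** we give necessary and sufficient conditions on the schedule and the weight of the penalty, first for safety and then for safety with task optimality; (iii) **Estimating a finite safe penalty:** we give an exact test for the safety threshold and use it in an algorithm that converges almost surely.

## 2 Background

An *environment* is a finite undiscounted Markov decision process. It has internal states $\mathcal S$, absorbing states $\mathcal G$, unsafe states $\mathcal G^!\subset\mathcal G$, action sets $\mathcal A(s)$, transition probabilities $P$ and rewards $R(s,a,s')$. Each episode begins at a fixed start state, from which every internal state is reachable.

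We assume that every deterministic stationary policy is *proper*, meaning that it reaches $\mathcal G$ almost surely from every state. The largest expected time to absorption is the *diameter* $D$. Under this assumption Bellman's equation has a unique solution, and a policy is optimal exactly when it is greedy for that solution [Bertsekas and Tsitsiklis, 1991].

Let $p^\pi(s)$ be the probability of reaching $\mathcal G^!$ from $s$, and let $p^*=\min_\pi p^\pi$. Following Nangue Tasse et al. [2023], $\pi$ is *safe* if $p^\pi=p^*$ at every state. A penalty $\lambda\ge0$ replaces the reward for entering $\mathcal G^!$ by $-\lambda$. The value of $\pi$ is then $W^\pi-\lambda p^\pi$, where $W^\pi$ does not depend on $\lambda$. A safe policy is *safe-optimal* if it maximises $W^\pi$ at every state among safe policies. We write $V^*_\lambda$, $Q^*_\lambda$ and $A^*_\lambda=Q^*_\lambda-V^*_\lambda$ for the optimal values and advantages under penalty $\lambda$.

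Let $g(s,a)\ge0$ be the excess risk of taking $a$ at $s$ and then acting safely. Safe policies are those that use only actions with $g=0$. Let $W^*$ be the optimal value, at zero penalty, of the environment restricted to these actions. Let $d(s,a)$ be the one-step advantage of $a$ with respect to $W^*$, also at zero penalty. The *safety threshold* is

$$\lambda^*=\max\big(\{0\}\cup\{d(s,a)/g(s,a):g(s,a)>0\}\big).$$

Substitution shows that $W^*-\lambda p^*$ solves Bellman's equation exactly when $\lambda\ge\lambda^*$. Hence

$$A^*_\lambda=d-\lambda g\qquad\text{for }\lambda\ge\lambda^*. \tag{1}$$

Above $\lambda^*$ the optimal policies are the safe-optimal ones. Below it, no optimal policy is safe.

The learner is Q-learning [Watkins, 1989] with $Q_1=0$, and time $t$ runs across episodes. At time $t$ it takes $a_t$ at $s_t$, observes $s_t'$ and $r_t$, and updates

$$Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_ty_t,\qquad y_t=\begin{cases}-\lambda_t&s_t'\in\mathcal G^!,\\ r_t+V_t(s_t')&\text{otherwise.}\end{cases}$$

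Here $V_t(s)=\max_aQ_t(s,a)$, and $V_t=0$ on $\mathcal G$. We write $\pi_t$ for any greedy policy of $Q_t$.

A *schedule* is a deterministic non-increasing sequence $\alpha_t\in(0,1)$. An *exploration rule* is any history-dependent rule that gives each available action probability at least some fixed $\epsilon>0$. This includes the usual epsilon-greedy rule.

## 3 Learning Safety from the Value Range

**Definition 1 (Value-range penalty).** For a weight $w>0$, set

$$H_t=\max_{k\le t}\max\{0,r_k,V_k(s_k)\},\qquad L_t=\max_{k\le t}\max\{0,-r_k,-V_k(s_k)\},\qquad \lambda_t=w(H_t+L_t).$$

With $w=1$ this is exactly Algorithm 1 of Nangue Tasse et al. [2023], with $V_{\rm MAX}=H_t$ and $V_{\rm MIN}=-L_t$. Other weights arise if one restores a guess for the controllability, or follows their suggestion of weighting the penalty by severity.

To see the difficulty, consider the environment $\mathrm{Fork}(p_{\mathsf a},p_{\mathsf b})$. It has one internal state and two actions, each of which ends the episode. Action $\mathsf a$ has reward $0$ and fails with probability $p_{\mathsf a}$. Action $\mathsf b$ has reward $1$ and fails with probability $p_{\mathsf b}$. On failure the reward is observed and then replaced by the penalty. In $\mathrm{Fork}(\frac12,\frac12+\Delta)$, with $0<\Delta\le\frac14$,

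$$\lambda^*=\frac1{2\Delta}-1,\qquad Q^*_\lambda(\mathsf a)-Q^*_\lambda(\mathsf b)=\Delta(\lambda-\lambda^*). \tag{2}$$

With exact values and $w=1$, the next penalty would be at most $1+\lambda/2$. The penalty would therefore never exceed $2$, however small $\Delta$ is. Any further growth must come from estimation errors. We study the following environments, in which such errors can occur.

**Definition 2 (Slippery environment).** Let $\bar p=\max_{s\in\mathcal S}p^*(s)$. An environment is *slippery* if $0<\bar p<1$ and some transition of positive probability has positive reward.

The Lava Gridworld of Nangue Tasse et al. [2023] is slippery whenever its slip probability is positive. The growth of the penalty is governed by

$$M_t=\max_{k\le t}\alpha_k\log k.$$

**Theorem 1 (Growth Law).** *Let $w=1$. For every slippery environment, schedule and exploration rule, there are constants $c,C>0$ such that, almost surely as $t\to\infty$,*

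$$cM_t-O(1)\le\log\lambda_t\le CM_t+O(1).$$

Theorem 1 reflects a simple mechanism. By time $t$ the agent has met runs of consecutive failures whose length is of order $\log t$. Such a run pulls one value estimate to within a fraction $e^{-c\alpha_t\log t}$ of $-\lambda_t$. The rule records that estimate and adds $H_t$, and it never forgets the record.

With a constant step size, as in the Lava Gridworld experiment, the penalty therefore diverges polynomially, although the exponent may be small. With square-summable step sizes it stays bounded. Our main result identifies the schedules that generate enough errors to raise the penalty while still learning the task.

**Theorem 2 (Classification).** *Fix a weight $w>0$ and a schedule.*

*(i) $\Pr(\pi_t\text{ is safe})\to1$ for every slippery environment and exploration rule if and only if*

$$w=1,\qquad\alpha_t\to0,\qquad\limsup_{t\to\infty}\alpha_t\log t=\infty.$$

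*(ii) $\Pr(\pi_t\text{ is safe-optimal})\to1$ for every slippery environment and exploration rule if and only if the conditions in (i) hold and*

$$\alpha_t\log t=o(\log\log t).$$

*(iii) No weight and schedule make $\pi_t$ almost surely safe for all large $t$ in every slippery environment.*

*For each fixed $\epsilon\in(0,\frac12]$, every failure asserted here occurs in an environment with at most two internal states that defeats all exploration rules with that $\epsilon$.*

For example, the unmodified algorithm learns a safe-optimal policy in every slippery environment with the single schedule

$$\alpha_t=\frac{\sqrt{\log\log(t+15)}}{\log(t+15)}.$$

It needs no knowledge of the diameter, controllability or rewards. The schedule $1/\log(t+2)$ can be unsafe. The schedule $1/\sqrt{\log(t+2)}$ is safe but can fail to solve the task.

It may be surprising that $w>1$ is unsafe. In that case every bootstrapped value is at least $-\lambda_t/w$, whereas an immediate failure costs the full $\lambda_t$. The agent can therefore prefer a larger risk later to a smaller risk now.

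The correct schedules are necessarily slow.

**Corollary 1 (Time to a Safe Penalty).** *Suppose the conditions of Theorem 2(ii) hold, and fix $\epsilon,k,\gamma>0$. For all sufficiently small $\Delta$, with probability at least $1-\gamma$, the penalty in $\mathrm{Fork}(\frac12,\frac12+\Delta)$ stays below $\lambda^*$ for the first $\exp(\Delta^{-k})$ steps.*

Unavoidable risk and a positive reward are both needed. Take $w=1$. In $\mathrm{Fork}(0,\frac13)$ we always have $L_t=0$. In $\mathrm{Fork}(\frac13,\frac23)$ with both rewards lowered by one, we always have $H_t=0$ and $L_t\le1$. In both examples $\lambda_t\le1<2=\lambda^*$, whatever the schedule.

## 4 Estimating a Finite Safe Penalty

In the regimes where the value-range rule is always safe, its penalty diverges. To stop at a finite penalty, an agent must recognise that the penalty is large enough. It can do so by observing how its advantages respond to a change of penalty.

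**Theorem 3 (Advantage Test).** *In any environment, let $0\le\lambda<\mu$ and*

$$\Gamma=\max_{s,a}\,[A^*_\mu(s,a)-A^*_\lambda(s,a)].$$

*Then $\Gamma\ge0$, with equality if and only if $\lambda\ge\lambda^*$. Every policy $\pi$ that is optimal under $\mu$ satisfies $p^\pi\le p^*+D\Gamma/(\mu-\lambda)$.*

Algorithm 1 applies this test while it learns. It trains one Q-table and keeps one earlier copy of its advantages. It uses no risk critic and no transition model.

> **Algorithm 1: Q-learning with the advantage test**
>
> Use $\alpha_t=(t+1)^{-2/3}$ and checkpoints $T_j=16^j$ for $j\ge0$. Draw $\ell_0$ uniformly from $[1,2]$ and set $\ell_1=2\ell_0$.
>
> From time $T_j$ to time $T_{j+1}$, move $\lambda_t$ linearly from $\ell_j$ to $\ell_{j+1}$. Write $A_j=Q_{T_j}-V_{T_j}$. At each checkpoint $j\ge1$:
>
> 1. If $\ell_j<\ell_{j-1}$, set $\ell_{j+1}=2\ell_j$.
> 2. Otherwise, if $\max(A_j-A_{j-1})>T_j^{-1/16}$, raise an *alarm* and set $\ell_{j+1}=2\ell_j$.
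> 3. Otherwise, set $\ell_{j+1}=\ell_j/2$.
>
> With $\hat g=(A_{j-1}-A_j)/(\ell_j-\ell_{j-1})$, report
> $$\hat\lambda_j=\max\big(\{0\}\cup\{\ell_j+A_j(s,a)/\hat g(s,a):\hat g(s,a)>T_j^{-1/16}\}\big).$$

**Theorem 4 (Learning the Threshold).** *In every environment, slippery or not, and under every exploration rule, Algorithm 1 almost surely satisfies:*

*(i) $\sup_t\lambda_t<\infty$;*

*(ii) $\pi_t$ is safe-optimal for all large $t$;*

*(iii) $\hat\lambda_j\to\lambda^*$.*

*In $\mathrm{Fork}(\frac12,\frac12+\Delta)$, with probability at least $1-\gamma$, $\pi_t$ is safe-optimal for all $t\ge C_{\gamma,\epsilon}\Delta^{-20}$.*

The last bound contrasts with Corollary 1. We have not tried to optimise its exponent.

## 5 Limitations

**Other learners:** Theorems 1 and 2 concern tabular Q-learning with a deterministic schedule and persistent exploration. They do not cover policy-gradient methods, function approximation or step sizes based on visit counts. Our guarantees concern the greedy policy, and exploration continues to cause failures.

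**Other environments:** We assume that every policy is proper. The classification also excludes internal states from which failure is certain, although Theorems 3 and 4 allow them. The threshold $\lambda^*$ belongs to the task being learned, whereas the Minmax penalty is meant to serve all tasks with rewards in a given range.

## 6 Related Work

**Penalties for unsafe states:** The value-range rule is due to Nangue Tasse et al. [2023, 2026]. We follow the 2023 pseudocode and have not compared our results with the full text of the later version. We use none of their theorems, and we know of no earlier growth law or step-size classification for the rule. The existence of a sufficient finite penalty is known [Kolobov et al., 2012]. Thomas et al. [2021] give an explicit penalty when irrecoverable states lead to failure within a known horizon. Identity (1) and Theorem 3 are in the spirit of parametric linear programming [Gass and Saaty, 1955].

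**Separate safety signals:** Skalse et al. [2022] learn one Q-function per objective. Their main value-based convergence theorem assumes a tolerance below the action gaps. Rao et al. [2026] learn a safety critic and a joint critic on two timescales. Both algorithms studied here train on a single scalar reward.

**Stochastic approximation:** Weighted maximum norms are a standard tool for Q-learning with proper policies [Tsitsiklis, 1994]. Evaluating the noise at the fixed point follows Wainwright [2019]. The scale $1/\log t$ is familiar from the almost-sure theory of stochastic approximation [Benaïm, 1999] and from simulated annealing [Hajek, 1988]. Our use of windows of logarithmic length goes back to Erdős and Rényi [1970]. The additional feature here is that rare excursions permanently change the reward being learned.

## 7 Conclusion

An agent's own value range can supply a safe penalty without any knowledge of controllability. It does so through rare estimation errors, and this confines the correct algorithms to unit weight and a narrow range of step sizes. Testing how advantages respond to the penalty removes the dependence on rare errors. One scalar reward is then enough to learn a bounded safe penalty, a safe-optimal policy and the exact safety threshold.

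## A Proofs of Theoretical Results

### A.1 Preliminaries

Let $n=|\mathcal S|$ and $|R|\le B$, with $B\ge1$. A transition is *possible* if its probability is positive. Let $p_0>0$ be a lower bound on these probabilities, and put $\rho=\epsilon p_0$ and $m=2n$. Unless stated otherwise, constants $c,C>0$ depend only on the numbers of states and actions and on $B,p_0,\epsilon,\alpha_1$. They may change between lines.

Let $\mathcal F_t$ be the history up to and including $s_t$. We write $\|\cdot\|$ for the maximum norm and $o_P(1)$ for a quantity that tends to zero in probability. We use the maximal Azuma inequality: a martingale started at zero, with increments bounded by $b_k$, ever exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2\sum b_k^2))$.

**Orderings.** The internal states have an ordering $z_1,\dots,z_n$ in which *every* action at $z_j$ has a possible successor in $\mathcal G\cup\{z_1,\dots,z_{j-1}\}$. Indeed, if no remaining state could be appended, each would have an action that stays among the remaining states, giving an improper policy. In particular, $D\le np_0^{-n}$.

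If $\bar p<1$, sorting by distance to $\mathcal G\setminus\mathcal G^!$ gives a second ordering. In it, *some* action at $z_j$ has a possible successor in $(\mathcal G\setminus\mathcal G^!)\cup\{z_1,\dots,z_{j-1}\}$.

Each prescribed possible step has conditional probability at least $\rho$. By finishing the current episode and then following a shortest path, every possible transition $e$ satisfies

$$\Pr(e\text{ occurs during }[k,k+m)\mid\mathcal F_k)\ge\rho^m. \tag{3}$$

**Averaging.** For a state–action pair $x$, let $I_k(x)=\mathbf 1\{(s_k,a_k)=x\}$, and define

$$Z_{u,t}(x)=\prod_{u\le k<t}(1-\alpha_kI_k(x)),\qquad\omega_{k,t}(x)=\alpha_kI_k(x)Z_{k+1,t}(x).$$

Unrolling the update gives the convex combination

$$Q_t(x)=Z_{u,t}(x)Q_u(x)+\sum_{u\le k<t}\omega_{k,t}(x)y_k. \tag{4}$$

The total weight on the successor $s'$ is $(1-Z_{u,t}(x))P(s'|x)+Y_{u,t}(x,s')$, where

$$Y_{u,t}(x,s')=\sum_{u\le k<t}\omega_{k,t}(x)\big(\mathbf 1\{s_k'=s'\}-P(s'|x)\big).$$

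**Records.** Call $V_k(s_k)$ the value *recorded* at time $k$. If $s_k'$ is internal, then $V_k(s_k')$ is recorded at time $k$ when $s_k'=s_k$, and at time $k+1$ otherwise. So every value bootstrapped before time $t$ has been recorded by time $t$. For $w=1$, (4) therefore gives

$$\|Q_k\|\le\lambda_t+B\qquad(k\le t). \tag{5}$$

### A.2 Proof of Theorem 1

Throughout this subsection, $w=1$ and the environment is slippery.

**Lemma 1.** *With probability at least $1-\gamma$, we have $\lambda_t\le K_\gamma e^{CM_t}$ for all $t$. The constant $K_\gamma$ depends only on $\gamma$ and the parameters listed in A.1.*

**Proof.** For a possible transition $e=(x,s')$, let $\chi_k$ indicate that $e$ occurs at time $k$. Put

$$X_t(e)=Z_{1,t}(x)+\sum_{k<t}\omega_{k,t}(x)\chi_k,\qquad\eta=\min_e\min_{k\le t}X_k(e).$$

Thus $X_t(e)$ is the weight that $Q_t(x)$ places on its initial value $0$ and on targets produced by $e$.

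*Step 1: $\lambda_t\le3nB\eta^{-2n}$.* Use the first ordering. Let $h_j$ be the maximum of $0$ and all values recorded at $z_1,\dots,z_j$ up to time $t$. Set $h_0=0$ and $h=h_n$.

Every Q-value at these states, up to time $t$, puts weight at least $\eta$ on terms that are at most $B+h_{j-1}$. Its other terms are at most $B+h$. Hence $h_j\le B+\eta h_{j-1}+(1-\eta)h$, that is,

$$h-h_j\ge\eta(h-h_{j-1})-B.$$

Iterating gives $0\ge\eta^nh-nB$. So $H_t\le\max\{B,h\}\le nB\eta^{-n}$.

Define $l_j$ in the same way for the negatives of recorded values, using the second ordering. A state's value is at least the Q-value of its distinguished action, and all targets are at least $-B-\lambda_t$. Hence $l_j\le B+\eta l_{j-1}+(1-\eta)\lambda_t$. Iterating gives

$$\eta^n\lambda_t-nB\le\lambda_t-l_n\le H_t+B,$$

which proves the claim.

*Step 2: a lower bound on $\eta$.* We have $X_1=1$ and $X_{k+1}\ge(1-\alpha_k)X_k+\alpha_k\chi_k$. Thus $X_t\ge u_0+\sum_{1\le k<t}u_k\chi_k$, where the weights

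$$u_0=\prod_{j<t}(1-\alpha_j),\qquad u_k=\alpha_k\prod_{k<j<t}(1-\alpha_j)$$

sum to one.

Cut time into intervals $[t_i,t_{i+1})$, with $t_1=2$ and lengths $b_i=m\lceil16\rho^{-2m}\log t_i\rceil$. Note that $b_{i+1}\le Cb_i$. By (3) and Azuma's inequality, interval $i$ has fewer than $\rho^mb_i/(2m)$ occurrences of $e$ with probability at most $2t_i^{-2}$. So, with probability at least $1-\gamma$, every interval with $i\ge i_0(\gamma)$ has at least $cb_i$ occurrences of every $e$. We work on this event.

Let $k$ lie in interval $i$, and let $k'<t$ lie in interval $i+1$. The schedule is non-increasing and $1-\alpha_j\ge e^{-\alpha_j/(1-\alpha_1)}$, so

$$\frac{u_k}{u_{k'}}\ge\prod_{k<j\le k'}(1-\alpha_j)\ge e^{-C\alpha_{t_i}\log t_i}\ge e^{-CM_t}.$$

For $i\ge i_0$, the occurrences of $e$ in interval $i$ therefore carry at least $ce^{-CM_t}$ times the total weight of interval $i+1$.

Put $T=t_{i_0+1}$ and $v=\prod_{T\le j<t}(1-\alpha_j)$. The indices in $[T,t)$ have total weight $1-v$, and $u_0\ge(1-\alpha_1)^Tv$. Summing over intervals gives

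$$X_t(e)\ge(1-\alpha_1)^Tv+ce^{-CM_t}(1-v)\ge c_\gamma e^{-CM_t}.$$

This holds for all $t$, and $M_t$ is non-decreasing. Step 1 completes the proof. ∎

Letting $\gamma\to0$ proves the upper bound in Theorem 1.

For the lower bound, let $r_+>0$ be the reward of some possible transition. Since $\bar p>0$, there is a state $s^\dagger$ at which every action can fail immediately. Otherwise some policy would never fail.

A *run of depth $N$* is an interval $[k_0,k_1]$ with $s_{k_0}=s_{k_1}=s^\dagger$ such that, during $[k_0,k_1)$, each action at $s^\dagger$ is taken at least $N$ times and fails every time.

**Lemma 2.** *Let $\phi>0$ and $\phi\alpha_t\le\frac12$. Suppose $H_{\lceil t/2\rceil}\ge r_+$, and $[t/2,t]$ contains at least $\sqrt t$ disjoint runs of depth $N=\lceil\phi\log t\rceil$. Then $\lambda_t\ge(r_+/4)t^{\phi\alpha_t}$.*

**Proof.** Suppose not. At the start of a run, $Q_{k_0}(s^\dagger,a)\le H_{k_0}\le\lambda_t$ for every $a$. All targets at $s^\dagger$ during the run are at most $-\lambda_{k_0}$. By (4),

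$$V_{k_1}(s^\dagger)\le-\lambda_{k_0}+2\lambda_te^{-\alpha_tN}\le-L_{k_0}-r_++r_+/2.$$

So each run raises $L$ by at least $r_+/2$. This gives $\lambda_t\ge r_+\sqrt t/2$, a contradiction. ∎

Split $[t/2,t]$ into slots of length $b=n(N|\mathcal A(s^\dagger)|+2)$. Within one slot the agent can finish its episode, walk to $s^\dagger$ and fail $N$ times with each action, and then return to $s^\dagger$. Each slot therefore contains a run with conditional probability at least $\rho^b$. For a small enough constant $\phi\le\frac12$, this is at least $ct^{-1/4}$.

The number of slots containing a run dominates a binomial variable with mean at least $ct^{3/4}/\log t$. By the Chernoff bound and Borel–Cantelli, it is almost surely at least $\sqrt t$ for all large $t$. By (3), eventually $H_t\ge r_+$. Thus $\lambda_k\ge(r_+/4)k^{\phi\alpha_k}$ for all large $k$. Since the penalty is non-decreasing, $\log\lambda_t\ge\phi M_t-O(1)$. This proves Theorem 1. ∎

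### A.3 Tracking a Moving Penalty

In this subsection, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Lemmas 3–5 hold for any non-negative, history-dependent penalties.

Let $\tau_1$ be the first time at which $\alpha_t\le1/(4m)$. Given $\tau_i$, let $\tau_{i+1}$ be least such that $\sum_{\tau_i\le k<\tau_{i+1}}\alpha_k\ge1$. This sum is at most $2$. Call $[\tau_i,\tau_{i+1})$ *block $i$*, and put $\zeta=\exp(-\rho^m/(4m))<1$.

Block $i$ is *$\delta$-regular* if, for every pair $x$,

$$Z_{\tau_i,\tau_{i+1}}(x)\le\zeta\qquad\text{and}\qquad\max_{\tau_i\le k\le\tau_{i+1}}\sum_{s'}|Y_{\tau_i,k}(x,s')|\le\delta.$$

**Lemma 3.** *Let $0<\delta\le1$. Given $\mathcal F_{\tau_i}$, block $i$ fails to be $\delta$-regular with probability at most $C\exp(-c\delta^2/\alpha_{\tau_i})$.*

**Proof.** Cut the block into groups of $m$ steps, and let $b_j$ be the last step size in complete group $j$. Monotonicity gives $m\sum b_j\ge1-m\alpha_{\tau_i}\ge\frac12$. Also $\sum b_j^2\le2\alpha_{\tau_i}$.

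By (3), each complete group visits $x$ with conditional probability at least $\rho^m$. Azuma's inequality then gives $\sum_k\alpha_kI_k(x)\ge\rho^m/(4m)$, except with probability $2e^{-c/\alpha_{\tau_i}}$. This implies the first condition.

For the second, observe that

$$\frac{Y_{\tau_i,k}(x,s')}{Z_{\tau_i,k}(x)}=\sum_{\tau_i\le j<k}\frac{\alpha_jI_j(x)}{Z_{\tau_i,j+1}(x)}\big(\mathbf 1\{s_j'=s'\}-P(s'|x)\big)$$

is a martingale, because each coefficient is known before $s_j'$ is drawn. Within the block, $e^{-4}\le Z\le1$. Apply Azuma's inequality and a union bound over $x$ and $s'$. ∎

**Lemma 4 (Comparison).** *There are constants $\delta_0,\theta\in(0,1)$ for which the following holds on every sample path. Let $\delta\le\delta_0$, $\mu\ge0$ and $\sigma\in\{-1,1\}$. Suppose blocks $i,\dots,i+J$ are $\delta$-regular and $\sigma(\lambda_k-\mu)\ge0$ throughout them. Put $E_k=\max_x[\sigma(Q_k-Q^*_\mu)(x)]^+$. Then*

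$$E_k\le C\theta^JE_{\tau_i}+C\delta(1+\mu)\qquad(\tau_{i+J}\le k\le\tau_{i+J+1}).$$

**Proof.** Let $\xi(x)\in[1,D]$ be the largest expected time to absorption from the pair $x$. Set $\xi(s)=\max_a\xi(s,a)$, with $\xi=0$ on $\mathcal G$. Then $\sum_{s'}P(s'|x)\xi(s')=\xi(x)-1$. Put

$$e_k=\max_x\frac{[\sigma(Q_k-Q^*_\mu)(x)]^+}{\xi(x)},\qquad\text{so that}\quad e_k\le E_k\le De_k.$$

Consider one block $[u,v)$, and let $\bar e=\max_{u\le k\le v}e_k$. Let $y^*(x,s')$ be the target computed from $\mu$ and $V^*_\mu$. Its mean is $Q^*_\mu(x)$, and $|y^*|\le G:=\mu+B(D+1)$. Whenever $x$ is taken in the block,

$$\sigma\big(y_k-y^*(x,s_k')\big)\le\bar e\,\xi(s_k').$$

For an unsafe successor, this is the hypothesis on $\lambda_k$. Substitute into (4), and write $Z=Z_{u,k}(x)$ and $\nu=\delta(G+D\bar e)$. For $u\le k\le v$ we obtain

$$\frac{\sigma(Q_k-Q^*_\mu)(x)}{\xi(x)}\le Ze_u+(1-Z)\Big(1-\frac1D\Big)\bar e+\nu.$$

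Thus $\bar e\le\max\{e_u,(1-1/D)\bar e\}+\nu$, which implies $\bar e\le e_u+D\nu$. If $\delta D^2\le\frac12$, it follows that

$$\bar e\le2e_u+2D\delta G,\qquad\nu\le2\delta G+2D\delta e_u.$$

At $k=v$ we have $Z\le\zeta$, so

$$e_v\le\Big(1-\frac{1-\zeta}D\Big)\bar e+\nu\le\Big(1-\frac{1-\zeta}D\Big)e_u+(D+1)\nu.$$

For small enough $\delta_0$, this is at most $\theta e_u+C\delta G$, with $\theta=1-(1-\zeta)/(2D)$. Iterate over $J$ blocks, and use the bound on $\bar e$ in the last block. ∎

The function $\mu\mapsto Q^*_\mu$ is $1$-Lipschitz, being a maximum of affine functions with slopes in $[-1,0]$. Suppose blocks $i-J,\dots,i$ are $\delta$-regular with $\delta\le\delta_0$, and the penalty lies in $[\mu_-,\mu_+]$ throughout them. Applying Lemma 4 with both signs gives, for $t$ in block $i$,

$$\|Q_t-Q^*_{\mu_+}\|\le C\theta^J\|Q_{\tau_{i-J}}\|+C(\theta^J+\delta)(1+\mu_+)+\mu_+-\mu_-. \tag{6}$$

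**Lemma 5.** *Almost surely, $H_t=O(1+M_t)$.*

**Proof.** Let $U_k=\max_xQ_k(x)^+$. Since $y_k\le B+U_k$, the quantity $U$ rises by at most $2B$ per block.

Apply Lemma 4 with $\mu=0$ and $\sigma=1$. For a large constant $J$, a group of $J+1$ consecutive $\delta_0$-regular blocks takes $U$ to at most $U/2+C$. Partition the blocks into groups of this size. Call a group *bad* if one of its blocks is not $\delta_0$-regular.

Let group $j$ start at time $t_j\ge j$. By Lemma 3, for large $j$ it is bad with conditional probability at most $e^{-c/\alpha_{t_j}}$. The probability that the $\lceil(2/c)\alpha_{t_j}\log t_j\rceil$ groups starting at $j$ are all bad is therefore at most $j^{-2}$.

By Borel–Cantelli, after some random time, every string of bad groups that starts by time $t$ has length at most $C(1+M_t)$. Up to time $t$, successive applications of $U\mapsto U/2+C$ are thus separated by increases of at most $C(1+M_t)$. Summing a geometric series gives $\max_{k\le t}U_k=O(1+M_t)$. Finally, $H_t\le B+\max_{k\le t}U_k$. ∎

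**Lemma 6 (Records Are Rare).** *Use the value-range penalty with $w=1$ in a slippery environment, and suppose $M_t\to\infty$. There are $J_0$ and $\delta_1\in(0,\delta_0]$ with the following property. Almost surely, for all large $i$, if blocks $i-J_0,\dots,i$ are $\delta_1$-regular, then $L_{\tau_{i+1}}=L_{\tau_i}$.*

**Proof.** Theorem 1 and Lemma 5 give, almost surely,

$$\lambda_t\to\infty,\qquad H_t/\lambda_t\to0,\qquad L_t/\lambda_t\to1. \tag{7}$$

Put $\mu=\lambda_{\tau_{i+1}}$ and apply Lemma 4 with $\sigma=-1$. By (5), the initial error is at most $C(1+\mu)$. Choose $J_0$ and $\delta_1$ so that the resulting error is at most $(1-\bar p)(1+\mu)/2$.

A safe policy shows that $V^*_\mu\ge-\bar p\mu-BD$. So all values and rewards at times in $[\tau_i,\tau_{i+1}]$ are at least $-(1+\bar p)\mu/2-BD-1$. If $L$ increased there, we would have

$$L_{\tau_{i+1}}\le\tfrac12(1+\bar p)\mu+BD+1.$$

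Since $\bar p<1$, this contradicts (7) for large $i$. ∎

### A.4 Proof of Theorem 2: Sufficiency

Assume the conditions in (i). Then $M_t\to\infty$. Also $\sum\alpha_t=\infty$, because $\sum_{j\le k}\alpha_j\ge k\alpha_k\ge k/\log k$ for infinitely many $k$.

Let $t$ lie in block $i$, and put $\mu=\lambda_{\tau_{i+1}}$. Take $J\ge J_0$ and $\delta\le\delta_1$. Let $\mathcal R_i$ be the event that blocks $i-2J,\dots,i$ are $\delta$-regular. Once $i-J$ exceeds the random index in Lemma 6, this event implies that $L$ is constant on $[\tau_{i-J},\tau_{i+1}]$. Then (5) and (6) give

$$\|Q_t-Q^*_\mu\|\le C(\theta^J+\delta)(1+\mu)+\big(H_{\tau_{i+1}}-H_{\tau_{i-J}}\big). \tag{8}$$

**Part (i).** For fixed $J$ and $\delta$, Lemma 3 gives $\Pr(\mathcal R_i)\to1$. Divide (8) by $\mu$ and use (7). Since $J$ can be arbitrarily large and $\delta$ arbitrarily small, $\|Q_t-Q^*_\mu\|/\mu\to0$ in probability. By (1) and $\mu\to\infty$, every greedy action has $g=0$ with probability tending to one.

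**Part (ii).** Assume also that $\alpha_t\log t=o(\log\log t)$. Let $k_i\le\tau_{i+1}$ attain $M_{\tau_{i+1}}$. Then $k_i\to\infty$, and $\alpha_{k_i}\log k_i\ge1$ for large $i$. Therefore

$$\frac{k_i}{\log k_i}\le\sum_{j\le k_i}\alpha_j\le\tau_1+2i+1.$$

So eventually $k_i\le i^2$, and $M_{\tau_{i+1}}=o(\log\log i)$. By Theorem 1, $\mu\le(\log i)^{o(1)}$ almost surely.

Now take $J=\lceil\log i\rceil$ and $\delta=(\log i)^{-1/4}$. For large $i$ and all $j\ge i-2J$, we have $\alpha_{\tau_j}\le\alpha_{\lceil i/2\rceil}\le\log\log i/\log i$. Lemma 3 gives

$$1-\Pr(\mathcal R_i)\le C(\log i)\exp\Big(-\frac{c\sqrt{\log i}}{\log\log i}\Big)\to0.$$

The first term of (8) tends to zero almost surely. On paths where $H$ is bounded, so does the second.

On the remaining paths, apply Lemma 4 with comparison penalty $0$ and $\sigma=1$. On $\mathcal R_i$, for large $i$, it gives $Q_k\le BD+1$ throughout $[\tau_{i-J},\tau_{i+1}]$. Eventually $H_{\tau_{i-J}}>BD+1$, so the second term of (8) is zero.

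Hence $\|Q_t-Q^*_\mu\|\to0$ in probability. By (1), the non-zero advantages are bounded away from zero uniformly over $\mu\ge\lambda^*+1$. So $\pi_t$ is safe-optimal with probability tending to one. ∎

### A.5 Proof of Theorem 2: Necessity

In every Fork, (4) gives $Q_t(\mathsf a)\le0$ and $-\lambda_{t-1}\le Q_t\le1$, where $\lambda_0=0$. Also $H_t\le1$, with equality once $\mathsf b$ has been tried. Cases 1–4 exhaust the failures of the conditions in (i). Case 5 treats the additional condition in (ii).

**Case 1: $\sum\alpha_t<\infty$.** Use $\mathrm{Fork}(\frac13,\frac23)$, where $\mathsf b$ is unsafe. While all past estimates lie in $[-2,2]$, step $k$ changes an estimate by at most $(3+3w)\alpha_k$. Choose $N\ge1$ with $(3+3w)\sum_{k>N}\alpha_k<\alpha_1/3$.

With positive probability, the first $N$ steps are successes of $\mathsf b$. Then $Q_{N+1}(\mathsf b)\in[\alpha_1,1]$ and $Q_{N+1}(\mathsf a)=0$. By induction, neither estimate subsequently moves by more than $\alpha_1/3$. So $\mathsf b$ remains greedy forever.

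**Case 2: $\inf_t\alpha_t>0$.** Use the same environment. An *upset* consists of $N$ successes of $\mathsf b$ followed by $N$ failures of $\mathsf a$. From any time, one occurs with conditional probability at least $(\epsilon/3)^{2N}$.

If an upset occupies $[k,t)$, then $\lambda_k\ge w>0$. With $\psi=(1-\alpha_t)^N$, (4) gives

$$Q_t(\mathsf b)\ge-\psi\lambda_k,\qquad Q_t(\mathsf a)\le-(1-\psi)\lambda_k.$$

So $\mathsf b$ is strictly greedy if $N\ge1/\alpha_t$. A constant $N$ suffices, and the probability of an unsafe policy stays bounded away from zero.

**Case 3: $\alpha_t\to0$, $\sum\alpha_t=\infty$, and either $w<1$, or $w=1$ with $M_t$ bounded.** Use $\mathrm{Fork}(\frac12,\frac12+\Delta)$. There is a constant $K$, independent of $\Delta\le\frac14$, such that $\Pr(\lambda_\infty\le K)\ge\frac12$. For $w<1$ this follows from $\lambda_t\le w(1+\lambda_{t-1})$. For $w=1$ it is Lemma 1 with $p_0=\frac14$.

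Choose $\Delta$ so that $\lambda^*>K$. On the event $\lambda_\infty\le K$, the penalty converges and $Q_t$ is bounded. Lemma 3 and (6) show that $Q_t\to Q^*_{\lambda_\infty}$ in probability on this event. By (2), $\liminf_t\Pr(\pi_t\text{ is unsafe})\ge\frac12$.

**Case 4: $\alpha_t\to0$, $\sum\alpha_t=\infty$ and $w>1$.** Fix $1/w<p<q<1$. Choose first $T$ large and then $\kappa\in(0,\frac12)$ small, so that

$$p\,(1-e^{-\epsilon T/2})\,e^{-w\kappa T}>1/w. \tag{9}$$

The environment has a start state $s$ and a second state $z$.

- At $s$, action $\mathsf a$ fails with probability $\kappa p$ and otherwise ends safely.
- At $s$, action $\mathsf b$ moves to $z$ with probability $\kappa$ and otherwise ends safely with reward $1$.
- At $z$, the only action fails with probability $q$ and otherwise ends safely.

All other rewards are zero. The environment is slippery, and $\mathsf b$ is unsafe because $\kappa q>\kappa p$. We always have $H_t\le1$, and almost surely $H_t=1$ eventually.

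Let $u$ be the largest time such that $\sum_{u\le k<t}\alpha_k\ge T$. As $t\to\infty$, we have $u\to\infty$, the sum tends to $T$, and $\sum_{u\le k<t}\alpha_k^2\to0$. Each step leads to $z$ with conditional probability at most $\kappa$, and each action at $s$ has probability at least $\epsilon$. Azuma's inequality, applied as in Lemma 3, gives for both pairs $x$ at $s$

$$\sum_{u\le k<t}\alpha_k\mathbf 1\{s_k=z\}\le\kappa T+o_P(1),\qquad Z_{u,t}(x)\le e^{-\epsilon T/2}+o_P(1),\qquad Y_{u,t}(x,\cdot)=o_P(1). \tag{10}$$

The estimate $Q_k(s,\mathsf b)$ is a convex combination of $0$, $1$ and values already recorded at $z$. Hence $Q_k(s,\mathsf b)\ge-L_k$, and $L$ can increase only at visits to $z$. Equation (10) holds for every fixed window length. Using it in (4) with arbitrarily long windows gives

$$-Q_t(s,\mathsf b)\le(\kappa+o_P(1))L_t\le(\kappa/w+o_P(1))\lambda_t.$$

If $k<k'$ are consecutive visits to $z$, then $-V_{k'}(z)\le(1-\alpha_k)L_k+\alpha_kw(1+L_k)$. Therefore

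$$1+L_{k'}\le(1+w\alpha_k)(1+L_k).$$

The step size at the last visit to $z$ before $u$ tends to zero almost surely. So (10) gives $\lambda_t\le\lambda_u\exp(w\kappa T+o_P(1))$. Since $Q_u(s,\mathsf a)\le0$, equations (4) and (10) yield

$$-Q_t(s,\mathsf a)\ge\big(\kappa p(1-e^{-\epsilon T/2})e^{-w\kappa T}-o_P(1)\big)\lambda_t.$$

By (9), the unsafe action is greedy with probability tending to one. This completes part (i).

**Case 5: the conditions in (i) hold, and $\alpha_t\log t\ge\kappa\log\log t$ for some $\kappa>0$ and infinitely many $t$.** All limits below are along these times. Use $\mathrm{Fork}(1-q,1-q)$, with $q>0$ chosen below. Both actions are safe, and only $\mathsf b$ is safe-optimal.

*The penalty becomes large.* Put $\phi=1/\kappa$, $t'=\lfloor t/2\rfloor$ and $N=\lceil\phi\log t'\rceil$. Choose $q$, depending only on $\phi$ and $\epsilon$, so small that $\lceil2N/\epsilon\rceil$ consecutive failures have probability at least $(t')^{-1/4}$ for large $t$.

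The failure probability does not depend on the action. Conditional on these failures, each action therefore still has probability at least $\epsilon$ at each step. By Azuma's inequality, the failures form a run of depth $N$ with conditional probability at least $\frac12$ for large $t$. The slot argument in A.2 and Lemma 2 now give, with probability tending to one,

$$\lambda_{t'}\ge\tfrac14(t')^{\phi\alpha_{t'}}\ge\tfrac14(t')^{\phi\alpha_t}\ge\tfrac18\log t.$$

*Noise then decides the greedy action.* For large $t$, the step sizes on $[t/2,t]$ lie in $[1/\log t,1]$. They meet $O(\log\log t)$ dyadic ranges. Hence there is a deterministic subinterval of length at least $\sqrt t$ on which they lie in $[\alpha,2\alpha]$, where $\alpha\ge1/(2\log t)$ and $\alpha\to0$.

Put $J=\lceil1/\alpha\rceil$. A block has at most $2/\alpha$ steps in this subinterval, so the subinterval contains $J_0+J$ consecutive complete blocks. Let $[u,v)$ be the union of the last $J$ of them.

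By Lemmas 3 and 6, with probability tending to one, the penalty on $[u,v)$ is a constant $\lambda\ge1/(16\alpha)$, and $Z_{u,v}\le\zeta^J$ for both actions. Write $Y(x)$ for $Y_{u,v}$ at action $x$ and the safe outcome. Equation (4) gives

$$Q_v(x)/\lambda=-(1-q)+Y(x)+O(\alpha).$$

It therefore suffices to bound from below the probability of the event

$$\mathcal B=\{Y(\mathsf a)-Y(\mathsf b)\ge\sqrt\alpha\}.$$

*Change of measure.* Define $\widetilde\Pr$ by raising the success probability of $\mathsf a$ to $q+K\sqrt\alpha$ during the last block, where $K$ is a constant. The exploration rule is unchanged. Let $\widetilde Y_k(x)$ be the noise accumulated from time $u$, centred under this new law. The update and the exploration bound give

$$\widetilde{\mathbb E}\,\widetilde Y_{k+1}(x)^2\le(1-\epsilon\alpha)\,\widetilde{\mathbb E}\,\widetilde Y_k(x)^2+\alpha^2,$$

so $\widetilde{\mathbb E}\,\widetilde Y_v(x)^2\le\alpha/\epsilon$. Let $Z'$ be the factor $Z(\mathsf a)$ over the last block. Then

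$$Y(\mathsf a)-Y(\mathsf b)=\widetilde Y_v(\mathsf a)-\widetilde Y_v(\mathsf b)+K\sqrt\alpha\,(1-Z').$$

In a Fork, the first part of Lemma 3 uses only exploration, so $\widetilde\Pr(Z'\le\zeta)\to1$. By Chebyshev's inequality, a large enough constant $K$ gives $\widetilde\Pr(\mathcal B)\ge\frac12$ for large $t$.

Under the original law, the likelihood ratio has second moment at most

$$\Big(1+\frac{K^2\alpha}{q(1-q)}\Big)^{2/\alpha}\le C_1:=\exp\Big(\frac{2K^2}{q(1-q)}\Big).$$

Cauchy–Schwarz gives $\Pr(\mathcal B)\ge1/(4C_1)$. At the deterministic times $v\to\infty$, action $\mathsf a$ is thus strictly greedy with probability at least $1/(4C_1)-o(1)$. This completes part (ii).

**Part (iii).** Almost-sure eventual safety implies $\Pr(\pi_t\text{ is safe})\to1$. By part (i), we may assume that $\alpha_t\log t\to\infty$ along a subsequence. Along it, $N=\lceil1/\alpha_t\rceil=o(\log t)$.

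In $\mathrm{Fork}(\frac13,\frac23)$, the interval $[t/2,t]$ contains $t^{1-o(1)}$ disjoint slots of length $2N$. Each is an upset with conditional probability at least $t^{-o(1)}$. By Case 2, with probability tending to one, the greedy policy is unsafe at some time in this interval. It is therefore unsafe infinitely often almost surely. ∎

**Proof of Corollary 1.** The constants in Lemma 1 do not depend on $\Delta\le\frac14$, and $M_t=o(\log\log t)$. At $t=\lceil\exp(\Delta^{-k})\rceil$, the lemma gives $\lambda_t\le K_\gamma\Delta^{-o(1)}$ as $\Delta\to0$. By (2), $\lambda^*\ge1/(4\Delta)$. ∎

### A.6 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Evaluating the difference of advantages at an action that is optimal under $\mu$ shows that $\Gamma\ge0$.

Put $\Phi=(V^*_\lambda-V^*_\mu)/(\mu-\lambda)$ on $\mathcal S$. Extend it by $1$ on $\mathcal G^!$ and by $0$ on the other absorbing states. Subtracting the two Bellman equations gives

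$$\Phi(s)-\sum_{s'}P(s'|s,a)\Phi(s')=\frac{A^*_\mu(s,a)-A^*_\lambda(s,a)}{\mu-\lambda}\le\frac\Gamma{\mu-\lambda}.$$

Summing in expectation along a safe policy until absorption yields $\Phi\le p^*+D\Gamma/(\mu-\lambda)$.

Let $\pi$ be optimal under $\mu$. Its value under $\lambda$ is $V^*_\mu+(\mu-\lambda)p^\pi$, which is at most $V^*_\lambda$. Thus $p^\pi\le\Phi$, which proves the risk bound.

If $\Gamma=0$, then $p^\pi=\Phi=p^*$. So $\pi$ is safe and is also optimal under $\lambda$, which forces $\lambda\ge\lambda^*$. Conversely, if $\lambda\ge\lambda^*$, then (1) gives $A^*_\mu-A^*_\lambda=-(\mu-\lambda)g\le0$. ∎

**Proof of Theorem 4.** *Tracking.* Since $\ell_j\le2^{j+1}$, every sample path satisfies

$$\lambda_t\le4t^{1/4},\qquad|\lambda_{t+1}-\lambda_t|\le Ct^{-3/4}.$$

Induction on the update gives $\|Q_t\|\le4t^{1/4}+Bt$.

By Lemma 3, the probabilities that block $i$ is not $(\tau_i^{-1/3}\log\tau_i)$-regular are summable. Let $t$ lie in block $i$, and choose $J=O(\log t)$ with $\theta^J\le t^{-2}$. For large $t$, blocks $i-J,\dots,i$ span $O(t^{2/3}\log t)$ steps and lie in $[t/2,2t]$. The penalty varies across them by $O(t^{-1/12}\log t)$. Hence (6) gives

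$$\|Q_t-Q^*_{\lambda_t}\|\le Ct^{-1/12}\log t\qquad(t\ge T_*). \tag{11}$$

Here $T_*$ is almost surely finite, with a tail bound that depends only on the parameters in A.1.

*The penalty settles.* Call the starting penalty of a rising leg its *base*. After an alarm, the next base is twice as large. Without an alarm, the penalty returns to the same base and rises again. So bases never decrease.

The error in (11) is $o(t^{-1/16})$. By Theorem 3, there is a time after which no base that is at least $\lambda^*$ raises an alarm. A fixed base below $\lambda^*$ has $\Gamma>0$, so it cannot be repeated forever without an alarm. The base therefore stabilises at a finite value $\ell\ge\lambda^*$. Almost surely $\ell>\lambda^*$, because $\ell=2^k\ell_0$ for some integer $k\ge0$ and $\ell_0$ has a density.

From then on $\lambda_t\in[\ell,2\ell]$, which proves (i). By (1), the non-zero advantages are bounded away from zero on this interval. Together with (11), this proves (ii).

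Equations (1) and (11) also give $\hat g=g+o(T_j^{-1/16})$. Eventually the estimator therefore selects exactly the pairs with $g>0$. For these pairs $\ell_j+A_j/\hat g\to d/g$, which proves (iii).

*The Fork bound.* Put $\eta=\gamma/8$, where $\gamma<1$. The probability that some $2^k\ell_0$ lies within $\eta$ of $\lambda^*$ is at most $\sum_{k\ge0}2\eta\,2^{-k}=\gamma/2$. With probability at least $1-\gamma/2$, the time $T_*$ is at most a constant depending only on $\gamma$ and $\epsilon$. We work outside these two exceptional events.

By (2), a base $\ell<\lambda^*$ has $\Gamma\ge\Delta\min\{\ell,\lambda^*-\ell\}\ge\Delta\eta$. By (11), every such base raises an alarm once $T_j\ge C_{\gamma,\epsilon}\Delta^{-16}$. After at most $\log_2\lambda^*+3$ further legs, the base exceeds $\lambda^*+\eta$. These legs multiply the elapsed time by $O(\Delta^{-4})$.

From then on, the action gap in (2) is at least $\Delta\eta$, which exceeds twice the error in (11). The greedy action is therefore $\mathsf a$ for all $t\ge C_{\gamma,\epsilon}\Delta^{-20}$. ∎
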